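# A Complete Classification of Consistent Query Answering for Two-Atom Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consistent query answering under primary keys for Boolean conjunctive queries with two atoms, allowing self-joins and constants. For constant-free queries the problem is known to be in PTime or coNP-complete. We determine its exact data complexity. It is first-order definable, L-complete, NL-complete, PTime-complete, equivalent to the complement of bipartite perfect matching, or coNP-complete, and all six cases occur. Recognizing the queries of the last class is NP-complete. We also characterize, without complexity assumptions, the two-atom queries solved by the greedy fixpoint algorithm.

## 1 Introduction

Data collected from several sources rarely satisfies all of its integrity constraints. With primary keys, a violation is a group of facts that share a key. A *repair* keeps one fact from each group. There is usually no reason to prefer one repair to another, so *consistent query answering* [1] accepts a Boolean query only if it holds in all of them.

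For a fixed conjunctive query $q$, this gives a problem $\mathrm{certain}(q)$ in coNP. Much of the work on it has been guided by the conjecture that it is always in PTime or coNP-complete. Padmanabha, Segoufin and Sirangelo [13] proved this for constant-free queries with two atoms and a self-join.

Their theorem does not say which tractable queries have a first-order rewriting, or which can be evaluated in small space or in parallel. Their criterion for hardness asks for a database, called a fork-tripath, for which they give an exponential size bound. They also leave two questions about the greedy fixpoint algorithm of [4]. Does it fail on all the hard queries, regardless of complexity assumptions? Is it bounded whenever $\mathrm{certain}(q)$ is first-order definable?

In this paper we settle these questions for all two-atom queries, with or without constants. Our main result splits the PTime side of the dichotomy into five classes and gives the exact complexity of each. Since bipartite matching is in NC [2], it follows that $\mathrm{certain}(q)$ is in NC, PTime-complete or coNP-complete for every two-atom query.

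The proof uses two invariants. When the shared variables lie in the key of one atom, certainty is a propagation process. Its complexity can be read from a single *stable pattern*, computed by unification. When both keys consist of shared variables, we view keys as arcs of an infinite graph. The complexity then depends on the *anchor* of a component, the set of elements that occur in all its vertices.

Our second result answers both questions about the greedy algorithm positively for two-atom queries. Our third shows that recognizing the hard class is NP-complete.

**Related work.** Kolaitis and Pema [8] proved the dichotomy for two atoms without a self-join. Koutris and Wijsen [11, 12] showed that every self-join-free query gives a problem that is in FO, L-complete or coNP-complete. For path queries the cases are FO, NL-complete, PTime-complete and coNP-complete [9]. Both classifications are decidable in polynomial time. Rooted tree queries, and first-order definability for a larger class of queries with one-position keys, are treated in [10]. Figueira et al. [4] introduced the greedy algorithm and found a two-atom query equivalent to matching on which it fails.

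The closest work is [13]. We take from it the initial case distinction, the notions of 2way-determinacy, fork and triangle, and the idea of a gadget with three branches. Our matching algorithm is a variant of those in [4, 13]. We do not use the theorems of [13], so their dichotomy is reproved along the way.

## 2 Preliminaries

Each relation symbol has an arity, and an initial segment of its positions forms its primary key. For a fact $a$, the tuple $\mathrm{key}(a)$ consists of the relation symbol and the entries in key positions. A **database** is a finite set of facts. A **block** is the set of all its facts with a given key, and we often name a block by its key. A **repair** chooses one fact in each block.

A **query** $q=A\wedge B$ consists of two atoms, with all variables existentially quantified. The atoms may use the same relation symbol and may contain constants. The problem $\mathrm{certain}(q)$ asks whether every repair of a given database satisfies $q$. We call the database **certain** if so, and **falsifiable** otherwise.

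Values come from an infinite domain. Those that are not constants of $q$ are called **elements**. We regard the variables of $q$ as elements, so that $A$ and $B$ are themselves facts. We write $\mathrm{el}(t)$ for the set of elements of a fact or tuple $t$.

A **substitution** is a map $h$ on the domain that fixes the constants of $q$, and $h(t)$ is an **instance** of $t$. Being an instance of $t$ is a conjunction of equalities. Hence most general common instances can be computed in polynomial time by unification. Instances of $A$ are **$A$-facts** and instances of $\mathrm{key}(A)$ are **$A$-keys**, and likewise for $B$. Put
$$K_A=\mathrm{el}(\mathrm{key}(A)),\qquad K_B=\mathrm{el}(\mathrm{key}(B)),\qquad S=\mathrm{el}(A)\cap\mathrm{el}(B).$$
Sets of variables are also read as tuples, in a fixed order. Define $\alpha(h(A))=h(S)$ and $\beta(h(B))=h(S)$. We write $q(a,b)$ if $a$ is an $A$-fact, $b$ is a $B$-fact and $\alpha(a)=\beta(b)$.

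Two facts, possibly equal, **conflict** if $q(a,b)$ or $q(b,a)$. A repair falsifies $q$ iff it contains no conflict. Two distinct blocks are **adjacent** if they contain conflicting facts. A database is certain iff one of its connected components is.

Throughout, $r$ is the maximal arity and $s=r+1$. The number $c$ depends only on $q$. It bounds the number of keys, and the number of $|S|$-tuples, that can be written with $r$ given elements and the constants of $q$.

Reductions are logspace many-one. For L and NL we use first-order reductions with built-in arithmetic. A problem that is L-hard in this sense is not in FO, since parity is not in $\mathrm{AC}^0$ [5]. We also use that undirected connectivity is in L [14], and that first-order logic with transitive closure can be evaluated in NL [7].

Our goal is the following theorem.

**Theorem 2.1.** *The criteria of Section 3 divide the two-atom queries into six classes, in which $\mathrm{certain}(q)$ is respectively:*

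1. *in FO;*
2. *L-complete;*
3. *NL-complete;*
4. *PTime-complete;*
5. *logspace many-one equivalent to the complement of bipartite perfect matching;*
6. *coNP-complete.*

*Each class contains a constant-free query over a single relation. Outside class 1, $\mathrm{certain}(q)$ is not in FO.*

The next two theorems complement it. The greedy algorithm $\mathrm{Cert}_\ell(q)$ is recalled in Section 5.

**Theorem 2.2.** *Let $q$ be a two-atom query. Some $\mathrm{Cert}_\ell(q)$ computes $\mathrm{certain}(q)$ iff $q$ is in one of the classes 1–4. Some $\mathrm{Cert}_\ell(q)$ does so in a bounded number of rounds iff $\mathrm{certain}(q)$ is in FO.*

**Theorem 2.3.** *Membership of a two-atom query in each of the classes 1, 3 and 4 is decidable in polynomial time. The class of a query can be computed in polynomial time with an NP oracle. Membership in class 6 is NP-complete, already for constant-free queries over a single relation.*

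## 3 The classification

The class of a query is found as follows.

- The query is **flat** if $q(A,A)$, $q(B,B)$, $K_A\subseteq K_B$ or $K_B\subseteq K_A$ holds. Flat queries are in class 1 (Section 5).

- A query that is not flat is **key-guarded** if $S\subseteq K_A$ or $S\subseteq K_B$. It is in class 1, 3 or 4, according to its stable pattern (Theorem 6.3).

- A query that is not flat is **2way-determined** if $K_A\cup K_B\subseteq S$. Such a query cannot be key-guarded. Section 7 defines its *free forks* and *free triangles*. It is in class 6 if it has a free fork, in class 5 if it has a free triangle but no free fork, and in class 2 otherwise (Sections 8–10).

- All remaining queries are in class 6 (Section 4).

The following examples, with key positions underlined, are checked in Sections 6 and 7.

| Class | Query |
|---|---|
| 1 | $q_1=R(\underline{x}\,y)\wedge R(\underline{y}\,z)$ |
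| 2 | $q_2=R(\underline{x}\,y)\wedge R(\underline{y}\,x)$ |
| 3 | $q_3=R(\underline{x}\,yx)\wedge R(\underline{y}\,zz)$ |
| 4 | $q_4=R(\underline{xu}\,yx)\wedge R(\underline{yv}\,zz)$ |
| 5 | $q_5=R(\underline{x}\,yz)\wedge R(\underline{z}\,xy)$, from [4] |
| 6 | $q_6=R(\underline{xu}\,xy)\wedge R(\underline{uy}\,xz)$, from [13] |

## 4 First hard cases

Our reductions tag elements, as in [13, Proposition 4.1]. A **copy** of a fact is obtained by replacing each element $x$ with an element $\langle x,\lambda(x)\rangle$, where $\lambda(x)$ is a label. This renaming is injective, so it preserves being, or not being, an $A$-fact or a $B$-fact. The next lemma follows directly.

**Lemma 4.1.** *Let $a',b'$ be copies of $a,b$. They have the same key iff $a,b$ have the same key and the labels agree on it. Moreover, $q(a',b')$ holds iff $q(a,b)$ holds and the labels agree on $\mathrm{el}(\alpha(a))$.*

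In the rest of this section, $q$ is neither flat nor key-guarded. Then two copies of the same atom never conflict, and a copy of $A$ never shares its key with a copy of $B$.

A copy of $A$ conflicts with a copy of $B$ iff their labels agree on $S$. This needs an argument only when $q(B,A)$ also holds. In that case a substitution exchanges $A$ and $B$. It is an involution on the variables and therefore permutes $S$. Thus $\mathrm{el}(\alpha(B))=S$, and both directions give the same condition.

The next two propositions adapt known lower bounds [8, 11, 13] to our setting.

**Proposition 4.2.** *If $q$ is not flat, key-guarded or 2way-determined, then $\mathrm{certain}(q)$ is coNP-complete.*

*Proof.* By symmetry assume $K_B\not\subseteq\mathrm{el}(A)$. Take a CNF formula with nonempty clauses, in which no variable occurs twice in a clause. Write $(C,p)$ for the occurrence of $p$ in the clause $C$.

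For each occurrence $(C,p)$, create a copy of $A$. For each pair $\pi$ of occurrences of a variable with opposite signs, and each $(C,p)\in\pi$, create a copy of $B$. In both cases the label of $x$ records $C$ if $x\notin K_B$, records $p$ if $x\notin K_A$, and records $\pi$ if $x\notin\mathrm{el}(A)$.

The labels on $K_A$ determine exactly $C$, those on $K_B$ exactly $\pi$, and those on $S$ exactly $(C,p)$. So there is one block per clause and one per pair, and conflicts join the copies of $A$ and $B$ made for the same occurrence. A falsifying repair exists iff one can select an occurrence in each clause without selecting both members of any pair. This is satisfiability. ∎

**Proposition 4.3.** *If $q$ is neither flat nor key-guarded, then $\mathrm{certain}(q)$ is L-hard.*

*Proof.* Take a bipartite graph without isolated vertices. For each edge $(u,v)$ create a copy of $A$ and a copy of $B$, where the label of $x$ records $u$ if $x\notin K_B$ and records $v$ if $x\notin K_A$. Blocks correspond to vertices and conflicts to edges. The database is falsifiable iff every vertex can select a different incident edge, that is, iff every component has a cycle.

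Deciding whether a vertex $u$ precedes a vertex $v\ne u$ on a directed path is L-complete under first-order reductions [3]. Append two vertices to the path and delete the edge leaving $u$. Attach a triangle to $u$ and another to $v$, forget directions, and subdivide all edges. Every component of this bipartite graph has a cycle iff $u$ precedes $v$. ∎

## 5 The greedy fixpoint algorithm and flat queries

We recall the algorithm of [4], in the form used in [13]. An $\ell$-set is a set of at most $\ell$ facts from distinct blocks. The algorithm $\mathrm{Cert}_\ell(q)$ computes a family $\Delta_\ell$, starting with the $\ell$-sets that contain a conflict. In each round it adds every $\ell$-set $X$ for which some block has the following property: for each fact $u$ of the block, a subset of $X\cup\{u\}$ is already in $\Delta_\ell$. It accepts if it derives $\emptyset$.

Every repair containing a member of $\Delta_\ell$ satisfies $q$, so only certain databases are accepted. Each round is first-order definable.

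A **decision tree** for a database asks, at each inner node, which fact is chosen in some block. The answers along every branch must contain a conflict. Suppose that every certain database has a decision tree of depth at most a fixed $\ell$. The answers leading to a node of height $i$ enter $\Delta_\ell$ within $i$ rounds. Hence $\mathrm{Cert}_\ell(q)$ computes $\mathrm{certain}(q)$ in $\ell$ rounds, and the problem is in FO.

**Proposition 5.1.** *If $q$ is flat, then certain databases have decision trees of bounded depth.*

*Proof.* If $q(A,A)$ holds, every $A$-fact conflicts with itself. A database is then certain iff some block consists of $A$-facts, and one question suffices. The case $q(B,B)$ is symmetric.

Otherwise assume $K_A\subseteq K_B$. Whenever $q(a,b)$ holds, $\mathrm{key}(a)$ is a function of $\mathrm{key}(b)$ and uses only its elements. Orient the adjacency from the block of $b$ to that of $a$. Each block has at most one successor, and a directed simple path has at most $c$ blocks. Any simple path consists of at most two directed ones, so it has at most $2c$ blocks.

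Take a depth-first search tree of a certain component. Its branches have at most $2c$ blocks, and there are no conflicts between sibling subtrees. We descend from the root, keeping the invariant that the answers have no conflict-free extension to the current subtree. Ask for the root block of that subtree. If the answers still contain no conflict, the invariant holds for the subtree of some child, since otherwise the extensions could be combined. A conflict appears within $2c$ questions. ∎

## 6 Key-guarded queries

In this section $q$ is key-guarded. Exchanging the atoms if necessary, we assume $S\subseteq K_B$. A $B$-key $k$ then determines a tuple $\nu(k)$, equal to $\beta(b)$ for every $B$-fact $b$ with key $k$.

### 6.1 Forced tuples

Given a database, let $F_0=\emptyset$. Put $\nu(k)$ in $F_{j+1}$ whenever $k$ is a block with a $B$-key, each of whose facts is a $B$-fact or an $A$-fact $a$ with $\alpha(a)\in F_j$. Let $F=\bigcup_jF_j$.

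The **stage** of $t\in F$ is the least $j$ with $t\in F_j$. A **witness** of $t$ is a block that puts it in this $F_j$. An $A$-fact $a$ with $\alpha(a)\in F$ is **forced**, and its stage is that of $\alpha(a)$.

**Lemma 6.1.** *A database is certain iff some block consists of forced facts. If their stages are at most $j$, there is a decision tree of depth at most $j+1$. Moreover, $\mathrm{Cert}_2(q)$ computes $\mathrm{certain}(q)$.*

For constant-free queries the last assertion is in [13, Theorem 6.1].

*Proof.* Given a forced fact $a$, ask for a witness of $\alpha(a)$. The answer is a $B$-fact conflicting with $a$, or a forced fact of smaller stage. Starting from a block of forced facts, this gives the decision tree.

The same induction gives $\{a\}\in\Delta_2$ for every forced $a$. (If $a$ lies in the witness of $\alpha(a)$, it is a $B$-fact and conflicts with itself.) A block of forced facts therefore yields $\emptyset\in\Delta_2$.

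If there is no such block, choose an unforced fact in each block, avoiding $B$-facts when possible. Suppose that chosen facts satisfy $q(a,b)$. Every fact in the block $k$ of $b$ is then forced or a $B$-fact. So $\alpha(a)=\nu(k)\in F$, a contradiction. ∎

### 6.2 The stable pattern

The following construction is used again in Section 12. Let $m_0$ be a fact or a key, with two tuples $\mathrm{src}(m_0)$ and $\mathrm{tgt}(m_0)$ of equal length formed from its entries. View each instance $h(m_0)$ as an arc from its source $h(\mathrm{src}(m_0))$ to its target $h(\mathrm{tgt}(m_0))$.

Let $m_{i+1}$ be the most general instance of $m_i$ whose source is an instance of $\mathrm{tgt}(m_i)$ and whose target is an instance of $\mathrm{src}(m_i)$. The **stable pattern** is $m=m_s$. It is undefined if one of the unifications fails. Put $N=\mathrm{el}(\mathrm{src}(m))$ and $P=\mathrm{el}(\mathrm{tgt}(m))$.

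**Lemma 6.2.**

*(a) In a directed walk, all arcs except possibly the first $s$ and the last $s$ are instances of $m$. If $m$ is undefined, the walk has at most $2s$ arcs.*

*(b) Suppose $m$ is defined, and let $n>4r$ be a multiple of $r!$. Then $|N|=|P|$, and there is a closed directed walk $a_0,\dots,a_{n-1}$ of injective renamings of $m$, where $a_i$ goes from $t_i$ to $t_{i+1}$ (indices modulo $n$). Each of its elements is of one of two kinds:*

- *it is **permanent**, meaning that it occurs in every $t_i$;*
- *it occurs exactly in an interval $a_i,\dots,a_j$ of at most $r$ arcs, and exactly in the tuples $t_{i+1},\dots,t_j$ between them.*

*Proof.* By induction on $i$, an arc with at least $i$ arcs before it and $i$ after it is an instance of $m_i$. This gives (a).

Each step either decreases the number of elements or is a renaming, after which the sequence is constant up to renaming. So the source and target of $m$ are instances of each other. There is thus a bijection $\theta:N\to P$ mapping the source to the target.

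Let $a_i$ be $m$ with each element $x$ replaced by $(x,i)$, and identify $(\theta(x),i)$ with $(x,i+1)$ for all $x\in N$. The partial injection $\theta$ divides $\mathrm{el}(m)$ into cycles and paths, each with at most $r$ vertices. Cycle lengths divide $n$ and paths are shorter than $n$, so no two elements of one $a_i$ are identified. Cycles give permanent elements and paths give intervals. ∎

We apply this to the most general $A$-fact $m_0$ whose key is a $B$-key, with source $\nu(\mathrm{key}(m_0))$ and target $\alpha(m_0)$. If there is no such fact, $m$ is undefined. A **link** is an instance of $m_0$ that is not a $B$-fact.

When $m$ is defined, put $K=\mathrm{el}(\mathrm{key}(m))$, so that $N\subseteq K$. Let $b$ be the most general $B$-fact with key $\mathrm{key}(m)$, its other elements being fresh. We call $q$ **recursive** if all of the following hold:

1. $m$ is defined and is not a $B$-fact;
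2. $N\ne P$;
3. $b$ is not an $A$-fact with $\alpha(b)\in\{\mathrm{src}(m),\mathrm{tgt}(m)\}$.

**Theorem 6.3.** *Let $q$ be key-guarded.*

- *If $q$ is not recursive, certain databases have decision trees of bounded depth (class 1).*
- *If $q$ is recursive, and $P\subseteq K$ or $K=N$, then $\mathrm{certain}(q)$ is NL-complete (class 3).*
- *Otherwise $\mathrm{certain}(q)$ is PTime-complete (class 4).*

For $q_1,q_3,q_4$ the stable pattern is the first atom, with $N=\{x\}$ and $P=\{y\}$. For $q_1$ it is a $B$-fact. The queries $q_3$ and $q_4$ are recursive, with $K=\{x\}$ and $K=\{x,u\}$ respectively.

### 6.3 Upper bounds

Membership in PTime follows from Lemma 6.1.

*Non-recursive queries.* A witness of a tuple of stage $j+1\ge2$ contains a link whose target has stage exactly $j$. A tuple of stage $n+1$ therefore gives a directed walk of links $a_n,\dots,a_1$, where $a_j$ has stage $j$ and lies in a witness of a tuple of stage $j+1$. The links with $s<j\le n-s$ are instances of $m$.

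If condition 1 fails, then $n\le2s$. If condition 2 fails, these middle links have distinct targets with the same elements, so $n\le2s+c$.

Suppose condition 3 fails and $n>2s$. Write $a_{s+1}=h(m)$. Each $B$-fact in the block of $a_{s+1}$ is an image of $b$ under a substitution that agrees with $h$ on $K$. As $\alpha(b)$ is a tuple of entries of $m$, its elements lie in $K$. So each such fact is an $A$-fact whose $\alpha$-value is the source or the target of $a_{s+1}$. The whole block thus consists of forced facts of stage at most $s+2$.

In every case, a certain database has a block of forced facts of stage at most $2s+c+1$. Lemma 6.1 gives the decision tree.

*Membership in NL.* Call a link *stable* if it is an instance of $m$. We define sets $G_j$, starting with $G_0=\emptyset$. Given $G_j$, call a block with a $B$-key *ready* if each of its facts is a $B$-fact, a stable link, or a link with target in $G_j$. Let $G_{j+1}$ be the least set that contains $\nu(k)$ for every ready block $k$ whose stable links all have their targets in $G_{j+1}$.

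The sets $G_j$ increase and are contained in $F$. Each $t\in F$ has a finite derivation tree of witnesses, whose branches are directed walks of links. By induction on the tree, $t\in G_{j+1}$ if each branch has at most $j$ links that are not stable. Lemma 6.2(a) gives $F=G_{2s+1}$. It remains to define $G_{j+1}$ from $G_j$ in first-order logic with transitive closure.

Draw an edge from source to target for each stable link in a ready block. Call $t$ *basic* if $t=\nu(k)$ for a ready block $k$ without stable links.

If $P\subseteq K$, the stable links of a block all have the same target. Then $t\in G_{j+1}$ iff $t$ reaches a basic tuple.

If $K=N$, the source of a stable link determines its block. Then $t\notin G_{j+1}$ iff some path of non-basic tuples from $t$ either repeats a tuple or ends at a tuple without outgoing edges. Both descriptions use only reachability.

### 6.4 Lower bounds

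Let $q$ be recursive and take the closed walk of Lemma 6.2(b). Let $b_i$ be the most general $B$-fact with the key of $a_i$, its other elements being fresh.

Since $N\neq P$ and $|N|=|P|$, each $t_j$ has an element whose interval starts at $a_{j-1}$ and an element whose interval ends at $a_j$. These two elements occur together only in $a_{j-1}$ and $a_j$. In particular the tuples $t_j$ are distinct.

If $\alpha(b_i)=t_j$, then the elements of $t_j$ occur in $\mathrm{key}(a_i)$, so $j\in\{i,i+1\}$. Condition 3 excludes this. In a database made of copies of the facts $a_i$ and $b_i$, every member of $F$ is a copy of some $t_j$. Hence *no copy of any $b_i$ is forced*.

Take a monotone circuit in which every non-input gate has at least one argument. Allow OR gates if $K\neq N$, and AND gates if $P\not\subseteq K$. For each wire $w$ from a gate $g$ to an argument $g'$, make a copy of all the $a_i$ and $b_i$ with the following labels.

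- Permanent elements get a fixed label.
- The other elements of $t_0$ get the label $g$ in $a_i,b_i$ if $i<n/2$, and $g'$ if $i\ge n/2$.
- If $g$ is an AND gate, the elements of $\mathrm{key}(a_0)$ outside $t_0$ get the label $g$.
- All remaining elements get the label $w$.

Let $t^g$ be the copy of $t_0$ whose non-permanent elements are labelled $g$. These tuples are distinct. As $n>4r$, the links made for $w$ form a directed walk from $t^g$ to $t^{g'}$.

Each inner tuple of this walk has an element labelled $w$. For $i\le n/2$, take an element of $t_i$ whose interval starts at $a_{i-1}$. If $i=1$ and $g$ is an AND gate, take it outside $\mathrm{key}(a_0)$, using $P\not\subseteq K$. For $i>n/2$, take an element whose interval ends at $a_i$. So wires share no inner tuples, and those of $w$ are in $F$ iff $t^{g'}$ is.

At an AND gate, the first links of all its wires lie in one block. At an OR gate they lie in different blocks, because $K\ne N$. For each true input $g$, add a block consisting of a copy of $b_0$ with $\beta$-value $t^g$. By induction, $t^g\in F$ iff $g$ is true.

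Finally, add a gate whose only argument is the output, and omit the copy of $b_0$ from its wire. The first block of this wire is the only block without a copy of some $b_i$. By Lemma 6.1, the database is certain iff the output is true.

This is a first-order reduction. Since $P\not\subseteq N$, at least one type of gate is available. Evaluating circuits with one type of gate is acyclic reachability or its complement, and is NL-hard. With both types it is PTime-hard [6]. This completes the proof of Theorem 6.3. ∎

## 7 2way-determined queries

In Sections 7–10, $q$ is 2way-determined. If $q(a,b)$ holds, each of the two facts then determines the key of the other, and the elements of both keys occur in both facts. Consequently a fact has conflicts with at most two blocks (compare [13, Lemma 7.1]). A fact that conflicts with itself has no conflict outside its own block.

A **triple** $(d,e,f)$ consists of facts with three distinct keys such that $q(d,e)$ and $q(e,f)$. It is a **triangle** if $q(f,d)$ holds, and a **fork** otherwise. In a fork, $d$ and $f$ do not conflict, since $q(d,f)$ would give $\mathrm{key}(e)=\mathrm{key}(f)$. A fact that conflicts with facts from two other blocks is the middle of a triple with them.

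Let $Z=K_A\cap K_B$. A **hub** is any tuple of length $|Z|$ over the domain. Define
$$\mathrm{out}(h(\mathrm{key}(A)))=h(Z),\qquad \mathrm{in}(h(\mathrm{key}(B)))=h(Z).$$
If $q(a,b)$ holds then $\mathrm{out}(\mathrm{key}(a))=\mathrm{in}(\mathrm{key}(b))$. We call this the hub of the conflict.

The **hub graph** $H$ is the directed multigraph whose vertices are the hubs. Its **arcs** are the keys $k$ that are both $A$-keys and $B$-keys, and $k$ goes from $\mathrm{in}(k)$ to $\mathrm{out}(k)$. The graph depends only on $q$. Components and walks ignore directions unless stated otherwise.

Two conflicts involving the same block have the same hub, or hubs joined by the key of that block. So the hubs of all conflicts of a connected database lie in one component of $H$. The **anchor** of a component is the set of elements that occur in all its hubs.

If there are arcs, they are the instances of a most general arc $\kappa$. We call $q$ **flexible** if $\kappa$ exists, has an element missing from $\mathrm{in}(\kappa)$, and has an element missing from $\mathrm{out}(\kappa)$.

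**Definition 7.1.** A triple $(d,e,f)$ is **free** if $q$ is flexible and each of its three keys has an element outside the anchor of the component containing the arc $\mathrm{key}(e)$.

The query $q_2$ has no triple. The query $q_5$ is flexible with $Z=\emptyset$. It has triples, and all of them are free triangles. The query $q_6$ is flexible and has the fork $R(\underline{11}\,12)$, $R(\underline{12}\,13)$, $R(\underline{23}\,14)$. Its middle key joins the hubs $1$ and $2$, so the anchor is empty and the fork is free.

## 8 Queries with no free triple and logarithmic space

Together with Proposition 4.3, the next theorem settles class 2.

**Theorem 8.1.** *On databases that contain no free triple, $\mathrm{certain}(q)$ is decidable in L and is computed by $\mathrm{Cert}_{c+2}(q)$.*

We first treat databases without forks, and then databases without triples.

**Lemma 8.2.** *From a database $D$ with no fork one can compute in logspace a bipartite graph of clients and resources, such that $D$ is falsifiable iff some matching covers all clients. If $D$ has no triple, every resource has degree at most two.*

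*Proof.* Consider the graph on the facts that do not conflict with themselves, whose edges are the conflicts between different blocks.

We claim that a component meeting three or more blocks is complete tripartite. It has a vertex with neighbours in two blocks, hence a triangle. Extend this triangle to a maximal complete tripartite subgraph, with parts $T_1,T_2,T_3$ in its three blocks. A neighbour $v$ of $u\in T_1$ lies in one of the other two blocks, say the second. As there is no fork centred at $u$, the fact $v$ is adjacent to all of $T_3$. As there is none centred in $T_3$, it is adjacent to all of $T_1$. So $v\in T_2$, which proves the claim.

Call a component *easy* if it has an independent set meeting every block that the component meets. In any other component, all facts from different blocks conflict. Blocks that meet an easy component can take their facts from these independent sets, at no cost to the other blocks.

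Let the clients be the remaining blocks, and let the resources be the components that are not easy. Join a client to the resources it meets. A falsifying repair exists iff the clients can use distinct resources. If there is no triple, each component meets at most two blocks. ∎

Call a database **arc consistent** if no fact conflicts with itself or with all the facts of another block.

**Lemma 8.3.** *On databases with no triple, falsifiability is in L. If such a database is arc consistent, each of its facts belongs to a falsifying repair.*

*Proof.* View the resources of Lemma 8.2 as edges or loops on the clients. The matching exists iff each component has at least as many edges as vertices. This can be tested in L.

For the second statement, start with the given fact. It has conflicts with at most one other block. If that block has not been visited, choose in it a fact that does not conflict with the current one, and continue from there.

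When the process stops, no chosen fact conflicts with an unvisited block. Each chosen fact but the last has conflicts only with the next block, and not with the fact chosen there. So the chosen facts are conflict-free. Remove the visited blocks and repeat. ∎

*Proof of Theorem 8.1.* We may assume that $D$ is connected and has at least two blocks. Fix a conflict, with hub $z_0$, and one of its blocks $k_0$. Call a block $k$ *special* if $\mathrm{el}(k)\subseteq\mathrm{el}(k_0)$. There are at most $c$ special blocks, and $\mathrm{el}(z_0)\subseteq\mathrm{el}(k_0)$.

Enumerate the conflict-free choices $T$ of one fact per special block. Let $D_T$ consist of the other blocks, without the facts that conflict with $T$. Then $D$ is falsifiable iff, for some $T$, no block becomes empty and $D_T$ is falsifiable.

If $H$ has no arcs, there are no triples. If $q$ is flexible, each triple of $D$ has a key whose elements lie in the anchor, and hence in $z_0$. That block is special. In both cases $D_T$ has no triple, and Lemma 8.3 applies.

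In the remaining case we may assume, by symmetry, that $\mathrm{el}(\kappa)=\mathrm{el}(\mathrm{out}(\kappa))$. Each hub then has at most one incoming arc, and all arcs of a directed walk ending at $z$ have their elements in $z$. If a component has a directed cycle, all its hubs are reachable from that cycle. So every key of $D$ on a directed cycle of $H$ is special.

The arcs that are keys of $D_T$ therefore form a forest, directed away from its roots, of depth at most $c$. Hubs on none of these arcs have depth $0$. We process the depths $j=c,\dots,0$. Before round $j$, no remaining block has an in-hub of depth greater than $j$.

For a hub $z$ of depth $j$, let $D_z$ consist of the remaining blocks $k$ with $\mathrm{in}(k)=z$ or $\mathrm{out}(k)=z$. These databases are disjoint. If $j>0$, one block $k_z$ of $D_z$ is the arc entering $z$. By the invariant, all conflicts involving the other blocks of $D_z$ have hub $z$, and so stay inside $D_z$. In particular $D_z$ has no triple, since its middle key would be a loop at $z$.

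If $j>0$, use Lemma 8.3 to keep in $k_z$ only the facts that belong to a falsifying repair of $D_z$, and fail if none is left. If $j=0$, fail unless $D_z$ is falsifiable. Then delete all blocks of $D_z$ other than $k_z$. A failure shows that $D_T$ is certain, and otherwise the round does not change falsifiability. After the last round no $A$-fact or $B$-fact remains. A constant number of logspace rounds takes logarithmic space.

Now consider $\Delta=\Delta_{c+2}$ and suppose $\emptyset\notin\Delta$. For every $(c+2)$-set $X\notin\Delta$, each block has a fact $u$ such that no subset of $X\cup\{u\}$ is in $\Delta$. Going through the special blocks, we obtain a choice $T\notin\Delta$.

Let $D'\subseteq D_T$ consist of the facts $a$ of non-special blocks with $T\cup\{a\}\notin\Delta$. By the same property, $D'$ meets every non-special block and is arc consistent. Run the procedure above on $D'$ in place of $D_T$. By Lemma 8.3, every test succeeds and no fact is filtered out. Hence $D'$ is falsifiable, and so is $D$. ∎

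## 9 Free forks and coNP-hardness

**Theorem 9.1.** *If $q$ has a free fork, then $\mathrm{certain}(q)$ is coNP-complete.*

We build a gadget from an arbitrary free triple, so that it also serves for triangles. It plays the role of the nice tripaths of [13]. Two lemmas prepare the construction.

**Lemma 9.2.** *Let $q$ be flexible and let $X$ be a finite set of elements. Any two hubs in the same component are joined by a simple path in which every arc has an element outside $X$.*

*Proof.* It suffices to replace one arc $h(\kappa)$ by a suitable walk. Let $U$ and $V$ be the nonempty sets of elements of $\kappa$ missing from $\mathrm{in}(\kappa)$ and from $\mathrm{out}(\kappa)$, respectively. Fix a fresh value for each element of $U\cup V$. Obtain $h_1,h_2,h_3$ from $h$ by using the fresh values on $U$, on $U\cup V$ and on $V$, respectively.

Follow $h_1(\kappa)$ forwards, $h_2(\kappa)$ backwards and $h_3(\kappa)$ forwards. This walk has the same ends as $h(\kappa)$, and each of its arcs has a fresh element. ∎

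A **generic $A$-fact** is a fact $h(A)$ where $h$ maps the variables outside $K_A$ to distinct elements that do not occur in the key. These are its **non-key elements**. Generic $B$-facts are defined in the same way.

An $A$-key $k$ has an **$A$-side**, with hub $\mathrm{out}(k)$. A $B$-key $k$ has a **$B$-side**, with hub $\mathrm{in}(k)$. A side of $k$ is **safe** if, for a generic fact $u$ of that type with key $k$, every fact conflicting with $u$ has a non-key element of $u$ in its key.

**Lemma 9.3.** *Let $a$ be a generic $A$-fact and $b$ a generic $B$-fact.*

*(a) If $q(a,v)$, then $\mathrm{key}(v)$ contains a non-key element of $a$. If $q(v,b)$, it contains a non-key element of $b$.*

*(b) If $a$ and $b$ conflict, the key of each contains a non-key element of the other.*

*(c) Every $A$-key and every $B$-key has a safe side.*

*Proof.* Take $y\in K_B\setminus K_A$ and a position $i$ of $y$ in $A$. Then $a[i]$ is a non-key element of $a$. If $q(a,v)$, it occurs in $\mathrm{key}(v)$. With symmetry, this gives (a).

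For (b), only the case $q(b,a)$ remains. Here $a$ is a $B$-fact and $a[i]$ is a non-key element, so $B[i]$ is a variable outside $K_B$. Thus $b[i]$ is a non-key element of $b$. It is the value of $y$ in $q(b,a)$, so it occurs in $\mathrm{key}(a)$. The other half is symmetric.

For (c), if a generic fact with key $k$ does not match the other atom, its side is safe by (a). Otherwise $k$ has both sides, and each of its two generic facts is an image of the other under a substitution fixing $k$. They then differ by a renaming. So one fact is generic of both types, and (a) applies to all its conflicts. ∎

**The gadget.** Fix a free triple $(d,e,f)$, and work in the component of $H$ containing $\mathrm{key}(e)$. For $p\in\{d,e,f\}$, choose an element $x_p$ of $\mathrm{key}(p)$ and a hub of the component that lacks it. Exchanging $x_p$ with a fresh element is an automorphism of $H$ that fixes this hub, so it preserves the component. Applying the three exchanges to a hub of the component gives a hub $z^*$ that contains none of $x_d,x_e,x_f$.

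For each $p$ in turn, choose a safe side of $\mathrm{key}(p)$ and a simple path from its hub to $z^*$. By Lemma 9.2 we can require each arc to have an element that does not occur in $d,e,f,z^*$ or in an earlier path. The keys of the triple and the arcs of these paths are called **old**. They are pairwise distinct.

A **new key** at a hub $z$ is a key $h(\mathrm{key}(A))$ or $h(\mathrm{key}(B))$, where $h(Z)=z$ and the other variables receive distinct fresh elements. We call these its *own elements*. There is at least one, since $K_A$ and $K_B$ are incomparable. A new key is used only on the side for which it was made. Fix a new $A$-key $k^*$ at $z^*$.

For each $p$, list $\mathrm{key}(p)$, the arcs of its path, and $k^*$. Consecutive keys of the list have sides that meet at a common hub. Between them, insert two or three new keys at that hub, so that $A$-sides and $B$-sides alternate.

Connect each two consecutive keys of the resulting list by a **joint**. This is a pair of facts $h(A),h(B)$ with the two given keys, where the variables outside $K_A\cup K_B$ receive distinct fresh elements. Such an $h$ exists because the two sides agree on $Z$. These joints form the **branch** of $p$. Let $\Theta$ consist of $d,e,f$ and the three branches.

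**Lemma 9.4.** *Facts from different blocks of $\Theta$ conflict only if they form a joint or both belong to the triple. No fact of $\Theta$ conflicts with itself. Every key other than $k^*$ has an element that does not occur in $k^*$.*

*Proof.* The last statement holds by construction. The second holds because every fact has a conflict outside its block.

For the first, note that a fact of a joint is generic whenever the other key of the joint is new. Its non-key elements then occur in no old key. Also, the own elements of a new key occur only in the joints at that key. Let $u,v$ conflict, with keys $k\ne k'$. The elements of both keys occur in both facts.

*Both keys are new.* The own elements force $u$ and $v$ to lie in the joint between $k$ and $k'$.

*The key $k$ is new and $k'$ is old.* The own elements of $k$ force $v$ to lie in a joint between $k$ and $k'$. Suppose that $u$ lies in another joint. That joint leads to a new key, since $k$ has at most one old neighbour. So $u$ and $v$ are generic of opposite types. By Lemma 9.3(b), the old key $k'$ contains a non-key element of $u$, which is impossible.

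*Both keys are old.* If neither fact is in the triple, both are generic. Part (a) or (b) of Lemma 9.3 then puts a non-key element of one in the key of the other, which is impossible. Suppose finally that $v$ is in the triple and $u$ is not. All elements of $k$ occur in $v$, so $k$ is not an arc of a path. Hence $k$ is a key of the triple and $u$ is the generic fact on its safe side. Safety gives the same contradiction. ∎

**The database.** A *port system* consists of clients and resources. Each resource has three ports $d,e,f$. Each port is attached to at most one client, and each client has at least one port. A *solution* selects one port per client, so that no two selected ports of a resource conflict as facts of the triple.

**Proposition 9.5.** *From a port system one can compute in logspace a database that is falsifiable iff the system has a solution.*

*Proof.* Make a copy of $\Theta$ for each resource $\rho$. The elements of $z^*$ get a fixed label. In the branch of $p$, the own elements of $k^*$ are labelled by the client attached to port $p$. All other elements get the label $\rho$. Call the fact of a branch with key $k^*$ its *terminal*. If a port is unattached, use a dummy client label and omit the terminal.

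By Lemmas 4.1 and 9.4, the terminals form one block per client, and every other block belongs to one resource. No fact conflicts with itself. If two copies conflict, their labels agree on both keys. When the copies lie in different blocks, the original keys therefore differ, and one of them has an element labelled by the resource. So the conflicts between blocks are exactly those inside each copy of $\Theta$.

Each block of a branch, other than the client block, has two facts. One is nearer to the triple (it is $p$ itself in the first block) and the other is nearer to the terminal. Choosing the terminal forces all these blocks to take the first kind of fact, and so forces $p$. If the terminal is not chosen, they can all take the second kind. Thus a choice of terminals extends to a falsifying repair iff it is a solution. ∎

*Proof of Theorem 9.1.* Take a CNF formula with nonempty clauses. As in [16], give each occurrence of a variable its own variable, and make these equivalent by a cycle of implications. Each variable now occurs once with one sign and twice with the other.

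Let the clauses be the clients and the variables the resources. Attach port $e$ to the clause of the single occurrence, and ports $d,f$ to the clauses of the two opposite ones. In a fork, $e$ conflicts with $d$ and $f$, and these two do not conflict. So the system has a solution iff the formula is satisfiable. ∎

## 10 Queries whose free triples are all triangles

**Theorem 10.1.** *If $q$ has a free triangle but no free fork, then the complement of $\mathrm{certain}(q)$ is logspace many-one equivalent to bipartite perfect matching.*

Such a query may still have forks that are not free. The next lemma keeps them apart from the free triangles. It is the counterpart of the main step in [13, Section 10].

**Lemma 10.2.** *If the middle keys of a free triangle and of a fork lie in the same component of $H$, then $q$ has a free fork.*

*Proof.* Let $(d,e,f)$ be the triangle and $(d',e',f')$ the fork. Put $z=\mathrm{out}(\mathrm{key}(e))$ and $z'=\mathrm{out}(\mathrm{key}(e'))$. The keys of the triangle form a closed directed walk through $z$. Along it, one can follow any sequence of forward and backward steps.

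We construct walks from $z$ and from $z'$ with the same sequence of directions. First let the walk from $z'$ go to $z$, while the other stays on the closed walk. From then on, keep the walk from $z'$ on the closed walk. Let the walk from $z$ go on to visit, for each key of the triangle, a hub lacking one of its elements.

Combine the two triples, and the two walks, entry by entry. A pair of entries $(x,x')$ becomes $x$ if $x=x'$ is a constant, and an element $\langle x,x'\rangle$ otherwise. Two instances of a fact or key combine to an instance of it. So we obtain facts with $q(d'',e'')$ and $q(e'',f'')$, and a walk from $\mathrm{out}(\mathrm{key}(e''))$.

Both projections are substitutions. The second shows that the three keys are distinct and that $q(f'',d'')$ fails. The first shows that each key has an element missing from some hub of the walk. Hence $(d'',e'',f'')$ is a free fork. ∎

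*Proof of Theorem 10.1.* For the upper bound, split the database into connected components. By Lemma 10.2, a component with a fork contains no free triple, so Theorem 8.1 decides it in L. If one of these components is certain, output a graph without a perfect matching.

Otherwise apply Lemma 8.2 to the union of the other components. To obtain an instance of perfect matching, add clients adjacent to all resources until there are at least as many clients as resources.

For the lower bound, we reduce from the question whether a bipartite graph has a matching covering its left side. We may assume that no vertex is isolated. Make the left vertices clients. Replace a right vertex with neighbours $u_1,\dots,u_n$ by resources $\rho_1,\dots,\rho_n$, and attach a port of $\rho_i$ to $u_i$. For $i<n$, add a client attached to a port of $\rho_i$ and a port of $\rho_{i+1}$.

With a triangle, each resource serves at most one client. The $n-1$ added clients leave exactly one of the $\rho_i$ available, and it can be any of them. So the port system has a solution iff the matching exists, and Proposition 9.5 applies. ∎

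The six complexity claims of Theorem 2.1 are now proved. Outside class 1, the problem is L-hard under first-order reductions, by Proposition 4.3 or Section 6.4. It is therefore not in FO.

## 11 Limits of the greedy algorithm

*Proof of Theorem 2.2.* In class 1 the algorithm succeeds in boundedly many rounds, by Proposition 5.1 and Theorem 6.3. Conversely, success in boundedly many rounds gives a first-order definition, which exists only in class 1. In classes 2–4 the algorithm succeeds by Theorem 8.1 and Lemma 6.1.

It remains to show that it fails in classes 5 and 6. Failure was known for hard self-join-free queries [4] and for queries with a triangle-tripath [13]. The following pigeonhole argument covers all our cases.

Fix $\ell$, and take $\ell+2$ pigeons and $\ell+1$ holes. In class 5, apply the reduction of Section 10 to the complete bipartite graph with the pigeons on the left. In class 6, apply the reduction of Proposition 4.2 or Theorem 9.1 to the clauses $\bigvee_jx_{ij}$ for each pigeon $i$, and $\neg x_{ij}\vee\neg x_{i'j}$ for each hole $j$ and $i\ne i'$. The resulting database is certain.

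In each construction, every fact belongs to one hole, and conflicts between blocks involve facts of the same hole. There is one block for each pigeon, and every other block belongs to a single hole. Placing just pigeon $i$ in hole $j$ satisfies the constraints of that hole. This gives a conflict-free set $T_{ij}$ of facts of hole $j$, with one fact in the block of $i$, one in each block of $j$, and no others.

Call a set *good* if it is contained in $\bigcup_{(i,j)\in\mu}T_{ij}$ for a partial matching $\mu$. Good sets are conflict-free and closed under subsets. A good $\ell$-set $X$ needs at most $\ell$ pairs, which leaves a pigeon and a hole unmatched. So every block has a fact $u$ such that $X\cup\{u\}$ is good.

By induction on the rounds, no good set enters $\Delta_\ell$. In particular $\emptyset\notin\Delta_\ell$. ∎

## 12 Deciding the class of a query

We now prove Theorem 2.3, so the query is part of the input. All criteria other than the existence of free triples use only inclusions and polynomially many unifications. Two propositions deal with free triples.

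**Proposition 12.1.** *The existence of a free fork, and that of a free triangle, are in NP.*

*Proof.* Check flexibility, and guess the triple and one element of each key. For each of these elements we need a short certificate for a walk from $\mathrm{out}(\mathrm{key}(e))$ to a hub that lacks it.

Let $E^n$ be the set of pairs of hubs joined by a directed walk of length $n$. By unification, $E^n$ is empty or is the set of instances of one pair of tuples. This pair can be computed by repeated squaring, with $n$ in binary. There are only exponentially many such pairs up to renaming, and $E^n$ determines $E^{n+1}$. So every $E^n$ equals one with an exponentially bounded exponent.

Since $E^n$ is defined by equalities, it has the rectangularity property familiar from Maltsev constraints:
$$(u,v),\ (u',v),\ (u',v')\in E^n\quad\Longrightarrow\quad(u,v')\in E^n .$$
Divide a walk into maximal *runs* of steps in the same direction. By rectangularity, if a run is no longer than each of its two neighbours, the three can be replaced by one run.

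Apply Lemma 6.2 to $\kappa$, with source $\mathrm{in}(\kappa)$ and target $\mathrm{out}(\kappa)$. A run of length at least $2s+1$ contains an instance of the stable pattern. That arc lies on an image of the closed walk of Lemma 6.2(b). So the run can be made arbitrarily long without changing its ends.

Take a walk with the fewest runs between two given hubs, and truncate the run lengths at $2s+1$. By the last two paragraphs, no inner term of this sequence is at most each of its neighbours. The sequence therefore increases strictly and then decreases strictly, with at most one tie at the top. So there are at most $4s+2$ runs. The certificate lists their ends and their lengths in binary. ∎

**Proposition 12.2.** *For constant-free queries over one relation, it is NP-hard to distinguish class 6 from class 2.*

*Proof.* We reduce from the following problem. We are given a set $V$ of unknowns, a member $o\in V$, and constraints
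$$x_j=x'_j\ \vee\ y_j=y'_j\qquad(1\le j\le n)$$
over $V$. The question is whether there is a solution whose values are not all equal.

This problem is NP-hard by reduction from not-all-equal 3-SAT [15]. Use unknowns $o,o'$ and one for each literal $w$. Impose $w=o\vee w=o'$, $\;w=o\vee\bar w=o$ and $w=o'\vee\bar w=o'$. For each clause $(w_1,w_2,w_3)$, impose $w_1=\bar w_2\vee w_2=\bar w_3$.

*The query.* One key position holds the same variable $z_0$ in both atoms. The other key positions are divided into *tapes*. A tape of radius $j$ has $2j+1$ positions. It holds $(u,z_1,\dots,z_{2j})$ in $A$ and $(z_1,\dots,z_{2j},v)$ in $B$, and it is marked by an unknown. Different tapes use different variables, except as stated below.

- For constraint $j$, there are two tapes of radius $j$ that share $u$, marked $x_j$ and $x'_j$.
- For constraint $j$, there are two more tapes of radius $j$ that share $v$, marked $y_j$ and $y'_j$.
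- For each $x\in V$, there is a tape of radius $n$ marked $x$.

Give the middle position of each tape the mark of the tape, and give all other key positions the mark $o$. For any two key positions $i,i'$ with the same mark, add a non-key position holding $A[i]$ in $A$ and $B[i']$ in $B$.

Finally add some *extra* non-key positions. For each variable $v$, add one holding $v$ in $A$ and a fresh variable in $B$. For each variable $u$, add one holding a fresh variable in $A$ and $u$ in $B$.

The query is 2way-determined and flexible, and $Z$ consists of the $z$-variables. The key of a fact matching both atoms encodes an assignment $\sigma$ of $V$, with $\sigma(x)$ in every position marked $x$. Every assignment arises in this way, with arbitrary entries in the extra positions.

*Walks.* A key is an arc iff the tapes sharing a variable $u$ agree in their first position and the tapes sharing a variable $v$ agree in their last. A hub shows $2j$ entries of each tape of radius $j$. A forward step discards the first entry of each tape and appends one, and a backward step does the opposite. The value of $z_0$ never changes.

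Let $e$ match both atoms and encode $\sigma$. Along a walk from $\mathrm{in}(\mathrm{key}(e))$, let $\delta$ be the number of forward steps minus the number of backward steps. The middle entry of a tape of radius $j$ stays in the hub until $\delta$ first leaves $[1-j,j]$. Leaving upwards crosses an arc with that entry in the first position, which requires $\sigma(x_j)=\sigma(x'_j)$. Leaving downwards requires $\sigma(y_j)=\sigma(y'_j)$.

Suppose that $e$ is the middle of a free triple. The value $\sigma(o)$ is in the anchor, so some walk loses a value $\sigma(x)\ne\sigma(o)$. Because of the tape of radius $n$ marked $x$, this walk leaves $[1-n,n]$. It therefore leaves every interval $[1-j,j]$, and $\sigma$ is a non-constant solution.

Conversely, let $\sigma$ be a non-constant solution. Let $e$ encode it, with distinct fresh elements in the extra positions. For $j=1,\dots,n$, walk straight to $\delta=j+1$ if $\sigma(x_j)=\sigma(x'_j)$, and to $\delta=-j$ otherwise. Always use $\sigma(o)$ for the added entries. Every step crosses an arc, and the final hub contains only $\sigma(o)$. So the anchor is $\{\sigma(o)\}$.

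Choose $d$ and $f$ with $q(d,e)$ and $q(e,f)$, using fresh values for their unshared variables. The key of $f$ contains extra entries of $e$, namely the values of the variables $v$. The key of $d$ contains other extra entries, namely the values of the variables $u$, and these do not occur in $f$. So the three keys are distinct, $d$ and $f$ do not conflict, and each key has an element other than $\sigma(o)$. This is a free fork.

Thus the query is in class 6 if there is a non-constant solution, and in class 2 otherwise. ∎

## 13 Conclusion

We have determined the data complexity of consistent query answering under primary keys for every Boolean conjunctive query with two atoms. Every complexity that appears in the classifications of self-join-free queries and of path queries already appears with two atoms. Bipartite matching is the only additional case.

Our results do not cover queries with more atoms. In particular, we confirm the conjecture of [13] on boundedness and first-order definability only for two atoms. A natural next step is to classify unions of two-atom queries. Conflicts there are still binary, but propagation and matching can interact within one database.
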